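# Inference of Extended Regular Pattern Languages in $O(N\log\sigma)$ Update Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a regular pattern no variable is repeated. Its extended language consists of the strings obtained by replacing the variables with arbitrary, possibly empty, constant strings. Shinohara proved that these languages are polynomial time inferrable from positive data when the alphabet has at least three symbols. His machine uses MINL calculation, the search for a minimal language containing the data, which takes it $O(m^4n)$ time on $n$ strings of length at most $m$.

We give a deterministic MINL algorithm for every alphabet with at least two symbols. It takes $O(N\log\sigma)$ time, where $N$ is the total size of the data and $\sigma\ge2$ bounds the number of different symbols in them. Hence the class is inferrable consistently and conservatively within this time per input, which is linear for every fixed alphabet. The bound is optimal for deterministic algorithms that inspect symbols only by comparisons. As one step, we find a maximal common subsequence of any number $n$ of strings in $O(N\log\sigma)$ time, improving the $O(nN\log N)$ bound of Hirota and Sakai.

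## 1. Introduction

A machine that infers a language from positive data sees only members of the language, and revises its guess as they arrive [6]. Angluin [1] showed that for suitable classes it suffices to guess a minimal language containing the data, and to keep that guess until it is refuted. The cost of the inference is then the cost of finding a minimal language. This problem is called MINL calculation.

Shinohara [14] introduced the extended, or erasing, regular pattern languages and proved that they are polynomial time inferrable. His MINL algorithm takes $O(m^4n)$ time, and he remarked that the exponent might be reduced. His correctness proof assumes at least three constant symbols. With two symbols, containment of languages no longer agrees with the syntactic order on patterns.

He also showed that, with at least three symbols, a maximal common subsequence of the data can be turned into an answer in $O(m^2n)$ time. Sakai [13] later gave a near-linear algorithm for a maximal common subsequence of two strings, and Hirota and Sakai [7] gave an $O(nN\log N)$ algorithm for $n$ strings of total size $N$. Together these results solve MINL in $O(nN\log N+m^2n)$ time. We know of no better published bound. Other work treats the same class with queries [12], a subclass with random examples [2], and bounded unions [15]. Fernau, Manea, Mercaş and Schmid [3] study the corresponding problem for non-erasing patterns.

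In this paper we remove the assumption of a third symbol and reduce the time to $O(N\log\sigma)$, with no further dependence on the number of strings. We also prove a matching lower bound in the comparison model. The resulting theorem on inference is Theorem 5.

The algorithm first finds a maximal common subsequence and then divides it into constant blocks, as in [14, Theorem 9]. For the first step we follow the outline of [13, 7], in which a finished prefix and an unfinished suffix are kept and a symbol is sought that fits between them. The new ingredient is the order in which symbols are tried. It bounds the number of attempts by a harmonic sum (Lemma 7). We also use a selection result of Gao, Guibas, Kirkpatrick, Laaser and Saxe [5]. For the second step we index a moving part of each string, an idea familiar from data compression [4, 9]. The normal form used for two symbols goes back, to our knowledge, to Nessel and Lange [12]. We prove the versions of these three tools that we need.

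## 2. Preliminaries

### 2.1. Patterns and Their Languages

Let $\Sigma$ be a finite set of constants with $\mathrm{card}(\Sigma)\ge2$. A *regular pattern* $p$ is a string of constants and pairwise different variables. Its language $L(p)$ is the set of strings obtained by replacing the variables with members of $\Sigma^*$. All patterns below are regular. We write $c(p)$ for the string that remains when the variables are erased.

The $i$-th symbol of $w$ is $w\langle i\rangle$. The substring from position $i$ to position $j$ is $w\langle i:j\rangle$, and it is empty if $i>j$. We write $s\le w$ when $s$ is a subsequence of $w$. The set of common subsequences of a set $S$ of strings is $CS(S)$, and the set of its maximal elements under $\le$ is $MCS(S)$. Thus $s\in CS(S)$ is maximal iff no insertion of one symbol into $s$ gives a member of $CS(S)$.

The following is immediate from the definitions.

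**Proposition 1.** For every pattern $p$ we have $c(p)\in L(p)$, and $c(p)\le w$ for all $w\in L(p)$.

### 2.2. Inference from Positive Data

An inference machine reads strings one at a time and holds a pattern as its guess after each of them. It *infers* the class if, on every enumeration of every $L(p)$, its guesses converge to a pattern for $L(p)$. It is *consistent* if the guessed language always contains all inputs read so far. It is *conservative* if it changes its guess only on an input outside the guessed language. Its *update time* is the time spent between receiving an input and requesting the next one.

An *answer* of MINL$(S)$, for a non-empty finite set $S$, is a pattern $p$ such that $S\subseteq L(p)$ and no pattern $q$ satisfies $S\subseteq L(q)\subsetneq L(p)$.

**Theorem 1.** [Angluin, 1; Shinohara, 14, Theorems 2 and 6] Let $Q$ be the machine that stores its inputs and acts as follows. On the first input, and on every input outside the guessed language, it guesses an answer of MINL for the stored inputs. Otherwise it keeps its guess. Then $Q$ infers the class consistently and conservatively.

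This theorem does not need a third symbol. Only finitely many languages of the class contain the first input, and a refuted language is never guessed again. So the guesses converge to a language containing the target, and by minimality it equals the target.

Conversely, MINL calculation cannot be avoided.

**Lemma 1.** If a machine infers the class consistently and conservatively, then each of its guesses is an answer of MINL for the inputs read so far.

*Proof.* Let $q$ be the guess after reading $S$. By consistency $S\subseteq L(q)$. Suppose $S\subseteq L(p)\subsetneq L(q)$, and continue the input with an enumeration of $L(p)$. The machine keeps $q$ forever, so it fails on $L(p)$. □

The data are given as a list $w_1,\dots,w_n$, possibly with repetitions. Their size is $N=\sum_i(|w_i|+1)$. We let $\sigma$ be the number of different symbols in them, or $2$ if that number is smaller. Logarithms written $\log$ have base 2.

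We use a random access machine with words of $O(\log N)$ bits. The alphabet is ordered, and two symbols can be compared in constant time. The constants in our bounds do not depend on $\Sigma$. Using a balanced search tree, we first rename the symbols of the data as integers in $\{1,\dots,\sigma\}$. This takes $O(N\log\sigma)$ time.

## 3. Some Problems on MINL Calculation

The construction in [14, Theorem 9] starts from $a_1\cdots a_k\in MCS(S)$ and the pattern $x_1a_1x_2\cdots a_kx_{k+1}$. From left to right, it erases each variable whose removal keeps $S$ in the language. This meets two difficulties.

**Example 1.** With two symbols the result need not be minimal. Let $\Sigma=\{0,1\}$ and $S=\{01101,\ 101010\}$. Then $0101\in MCS(S)$, and the construction gives $p=x\,01\,y\,01\,z$. Over this alphabet, $L(p)$ is the set of all supersequences of $0101$. For $q=x\,0\,y\,101\,z$ we have $S\subseteq L(q)\subseteq L(p)$, while $01001\in L(p)-L(q)$.

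**Example 2.** Deciding each erasure by a scan takes quadratic time, even if the scan resumes where the preceding block ended. Let $S=\{0^k,\ (10)^{2k}1\}$, so that $MCS(S)=\{0^k\}$. Every attempt to join two zeros fails only after about $2k$ symbols of the second string have been read. The matched prefix then grows by just two symbols.

Section 4 solves the first problem and Section 6 the second. Section 5 finds the initial subsequence. For a fixed alphabet that step is easy, since all symbols can be tried at each place. The work in Section 5 is needed when both $n$ and $\sigma$ may be large.

## 4. Block Sequences and Their Languages

A *block sequence* is a sequence $\pi=(u_1,\dots,u_k)$, $k\ge0$, of non-empty constant strings. We identify it with the pattern $x_1u_1x_2\cdots u_kx_{k+1}$. Its *cuts* are the numbers $|u_1\cdots u_j|$ with $0<j<k$. Cutting a block in two can only enlarge the language.

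**Lemma 2.** Let $S$ contain at least two different strings. Let $\alpha$ be its longest common prefix, and let $\beta$ be the longest common suffix of the strings left after removing $\alpha$. Write $S=\alpha S'\beta$. If $L(\pi)$ is minimal among the languages of block sequences containing $S'$, then $\alpha\pi\beta$ is an answer of MINL$(S)$.

*Proof.* Suppose $S\subseteq L(q)\subseteq\alpha L(\pi)\beta$. The pattern $q$ has a variable. After merging adjacent variables, $q=\alpha'\pi'\beta'$ for constant strings $\alpha',\beta'$ and a block sequence $\pi'$.

Since $\mathrm{card}(\Sigma)\ge2$, the longest common prefix of $L(q)$ is $\alpha'$. The two inclusions show that each of $\alpha,\alpha'$ is a prefix of the other, so $\alpha'=\alpha$. Then $S'\beta\subseteq L(\pi')\beta'\subseteq L(\pi)\beta$, and the same argument for suffixes gives $\beta'=\beta$. Hence $S'\subseteq L(\pi')\subseteq L(\pi)$, and $L(\pi')=L(\pi)$ by minimality. □

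If $\mathrm{card}(\Sigma)\ge3$, we call every non-empty string *admissible*. If $\mathrm{card}(\Sigma)=2$, a non-empty string is *admissible* unless it has the form $a^jb$ or $ab^j$, with $a\ne b$ and $j\ge1$. In both cases every non-empty power of one symbol is admissible. A block sequence is admissible if all its blocks are.

**Lemma 3.**

1) Every block sequence has the same language as some admissible block sequence.

2) If $\pi$ is admissible, $c(\pi')=c(\pi)$ and $L(\pi')\subseteq L(\pi)$, then every cut of $\pi'$ is a cut of $\pi$.

*Proof.* 1) Only the case $\Sigma=\{a,b\}$ needs proof. The first $b$ after an occurrence of $a^j$ is immediately preceded by $a^j$. Hence $\Sigma^*a^j\Sigma^*b\Sigma^*=\Sigma^*a^jb\Sigma^*$, and a block $a^jb$ may be replaced by the two blocks $a^j,b$. The block $ab^j$ is treated symmetrically.

2) Suppose that a cut of $\pi'$ lies inside a block $u_j$ of $\pi=(u_1,\dots,u_k)$. It divides $u_j$ as $vv'$, with $v,v'$ non-empty. We first find a string $\gamma$ such that $u_j$ does not occur in $v\gamma v'$.

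Suppose there is a symbol $a$ such that neither $v$ nor $v'$ is a power of $a$. Put $\gamma=a^{|u_j|}$. A substring of $v\gamma v'$ of length $|u_j|$ cannot meet both $v$ and $v'$. It therefore has fewer symbols different from $a$ than $u_j$ has.

If there is no such symbol, then $\Sigma=\{a,b\}$, $v=a^i$ and $v'=b^{i'}$ with $a\neq b$. Admissibility gives $i,i'\ge2$. Put $\gamma=ba$. The string $a^ibab^{i'}$ does not contain $aabb$, so it does not contain $u_j$.

Now $u_1\cdots u_{j-1}\,v\gamma v'\,u_{j+1}\cdots u_k$ belongs to $L(\pi')$, and hence to $L(\pi)$. In a matching of $\pi$ with this string, at least $|u_1\cdots u_{j-1}|$ symbols precede the $j$-th block and at least $|u_{j+1}\cdots u_k|$ follow it. So $u_j$ occurs in $v\gamma v'$, a contradiction. □

Fix $s\in MCS(S)$, and suppose that blocks $u_1,\dots,u_j$ with concatenation $s\langle1:h\rangle$ have been chosen. For $h<g\le|s|$, we call $s\langle h+1:g\rangle$ *feasible* if

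$$S\subseteq L\bigl(u_1,\dots,u_j,\ s\langle h+1:g\rangle,\ s\langle g+1\rangle,\dots,s\langle|s|\rangle\bigr).$$

Non-empty prefixes of a feasible string are feasible. If $h<|s|$ and each chosen block was feasible when chosen, then $s\langle h+1\rangle$ is feasible and admissible. We can therefore divide all of $s$ into blocks by always choosing the longest string that is both feasible and admissible. We call the result the *greedy sequence* of $s$.

**Lemma 4.** The language of the greedy sequence of $s\in MCS(S)$ is minimal among the languages of block sequences containing $S$.

*Proof.* Let $\pi$ be the greedy sequence. By construction $S\subseteq L(\pi)$. Suppose $S\subseteq L(\pi')\subseteq L(\pi)$. By Lemma 3 we may take $\pi'$ admissible. Proposition 1 gives $s\le c(\pi')\in CS(S)$, so $c(\pi')=s$. By Lemma 3, every cut of $\pi'$ is a cut of $\pi$.

If $\pi'\ne\pi$, then at the first block where they differ, the block of $\pi'$ is the longer one. It is admissible. It is also feasible, as we see by cutting the later blocks of $\pi'$ into single symbols. This contradicts the greedy choice. □

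## 5. Calculation of a Maximal Common Subsequence

We need the following form of a result of Gao et al. [5]. We include a proof because we need both the running time and the particular kind of test.

**Lemma 5.** Let $\xi_1,\dots,\xi_n$ be integers in $\{0,\dots,q\}$, accessible by tests "$\xi_i\ge\theta$?" of constant cost. Their maximum can be found in $O(n+\log(q+1))$ time.

*Proof.* Let $\mu$ be the maximum. We keep an integer interval $I$ containing $\mu$, whose length is a power of two. We also keep a list $X$ of some of the numbers, which contains one equal to $\mu$ unless $I=\{\mu\}$. Initially $X$ holds all the numbers, and $I$ is the shortest such interval starting at $0$ and containing $q$. While $I$ is not a singleton, we perform the following round.

A round maintains a chain $I=I_0\supset\dots\supset I_k$, each interval being a half of the preceding one, and members $\eta_1,\dots,\eta_k$ of $X$. They satisfy $\min I_j\le\mu$ and $\eta_j\le\max I_j$. Initially $k=0$. To *retreat before* $\xi$ means to drop $\eta_k$ and decrease $k$ as long as $\xi>\max I_k$. This never happens at $k=0$, and only numbers smaller than $\xi$ are dropped.

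In a first pass, take each $\xi\in X$ and retreat before it. If $I_k$ is then a singleton, drop $\xi$. Otherwise let $I_{k+1}$ be the upper half of $I_k$ if $\xi$ is at least the least element of that half, and the lower half if not. Put $\eta_{k+1}=\xi$ and increase $k$.

In a second pass, retreat before $\eta_j$ for $j=1,2,\dots$, as long as $j<k$. This does not bring $k$ below $j$, and $\max I_k$ does not decrease. At the end, therefore, $k\ge1$ and $\eta_1,\dots,\eta_k\le\max I_k$. Put $I:=I_k$ and $X:=(\eta_1,\dots,\eta_k)$.

If a number equal to $\mu$ remains, then $\mu\in I$. Otherwise such a number was dropped at a singleton interval, which must have been $\{\mu\}$. No retreat is possible after that, so $I=\{\mu\}$.

A round takes time linear in the length of $X$, divides the length of $I$ by $2^k$, and leaves $k$ numbers. The final values of $k$ over all rounds sum to $O(\log(q+1))$, which proves the bound. □

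We now delete from $w_1,\dots,w_n$ every symbol that is missing from one of them. This takes $O(N)$ time and does not change $CS(S)$. Let $A$ be the set of remaining symbols and $\kappa=\mathrm{card}(A)\le\sigma$. If $A$ is empty, the answer is $\varepsilon$. So assume $\kappa\ge1$, and note that $|w_i|\ge\kappa$ for all $i$.

The procedure keeps a finished string $y$ and a stack $z_1,\dots,z_t$ of symbols, with $z_t$ on top, such that $yz_t\cdots z_1\in CS(S)$. We use the following notation.

1) $l_i$ is the length of the shortest prefix of $w_i$ that is a supersequence of $y$.

2) $r_i(0)=|w_i|+1$, and $r_i(d)$ is the last position of $z_d$ in $w_i$ before $r_i(d-1)$. Thus $l_i<r_i(t)$.

3) $f_i(a)$ is the first position of $a$ in $w_i$ after $l_i$, or $|w_i|+1$ if there is none.

4) $F(a)=\sum_i f_i(a)$ and $T=\sum_i l_i$.

A symbol $a$ is *blocked at level* $d$, where $0\le d\le t$, if $f_i(a)\ge r_i(d)$ for some $i$. It is then blocked at all higher levels too. Observe that $a$ is not blocked at level $t$ iff $y\,a\,z_t\cdots z_1\in CS(S)$.

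A blocked symbol waits in a list $W(d)$, where $d=\mathrm{lev}(a)$ is the least level at which it is blocked.

```
procedure MAXCS(S);
begin
  y := ε;  t := 0;  C := A;         (* all lists W(d) are empty *)
  loop                              (* one phase *)
    sort C so that F does not increase;
    for each a in C, in this order, do begin    (* a visit of a *)
      while a is not blocked at level t do push a;
      compute lev(a) and put a into W(lev(a))
    end;
    if t = 0 then return y;
    append z_t to y and update every l_i;       (* a pop *)
    update f, F, lev and the lists, for the levels 0,...,t;
    C := W(t);  W(t) := ∅;  t := t - 1
  end
end
```

**Lemma 6.** MAXCS$(S)$ returns some $s\in MCS(S)$ after exactly $|s|$ pushes and $|s|$ pops.

*Proof.* At the start of each phase, the symbols of $C$ are not blocked at the top level, and every other symbol $a\in A$ lies in $W(\mathrm{lev}(a))$. This holds initially, because each symbol of $A$ occurs in every string.

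A push does not change the least level of a waiting symbol. So all symbols wait in the correct lists after the visits. A pop only increases the values $f_i(a)$, so levels can only decrease, and the procedure updates them. The symbols whose least level is still $t$ are not blocked at level $t-1$, and they form the next set $C$. This proves the assertion for the next phase.

A push lengthens the common subsequence $yz_t\cdots z_1$ by one symbol, and a pop leaves it unchanged. Hence the procedure stops with some $s\in CS(S)$ after $|s|$ pushes and $|s|$ pops.

Let $s=ys'$ be any factorization. In some phase the finished string was $y$. After the visits of that phase, every symbol was blocked at the top level, so no string $y\,a\,z_t\cdots z_1$ was in $CS(S)$. All stack symbols were popped later, so $z_t\cdots z_1\le s'$. Therefore no $y\,a\,s'$ is in $CS(S)$. □

The order of the visits matters. If every $w_i$ is $a_1a_2\cdots a_\kappa$ with distinct symbols, the opposite order makes $\Theta(\kappa^2)$ visits, whereas ours makes $\kappa$. The next lemma is the central estimate.

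**Lemma 7.** The total number $V$ of visits satisfies

$$V\le 2N\qquad\text{and}\qquad V\le\frac{4N}{n}(1+\ln\kappa).$$

*Proof.* Consider a visit of $a$. Let $T$, $f_i$ and $F$ denote the values at the start of its phase. We assign to the visit the non-empty interval

$$J=\{T+1,\dots,F(a)\}\subseteq\{1,\dots,N\}.$$

We claim that at the next visit of $a$, if there is one, the sum of the $l_i$ is at least $F(a)$.

Let $d$ be the level assigned to $a$ in the present visit. Since $a$ was not blocked at the start of the phase, $z_d$ was pushed in this phase, during the visit of $a$ or an earlier visit. By the order of the visits, $F(z_d)\ge F(a)$. The level of $a$ can only decrease while it waits, so this entry $z_d$ is popped before $a$ is visited again. That pop moves each $l_i$ to an occurrence of $z_d$ after the present $l_i$, and hence at least to $f_i(z_d)$. The sum of the $l_i$ is then at least $F(z_d)\ge F(a)$, as claimed.

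The claim has two consequences. First, between two visits of $a$, some $l_i$ reaches $f_i(a)$, and so uses up an occurrence of $a$. This gives $V\le\kappa+N\le2N$. Second, the intervals of different visits of the same symbol are disjoint.

Fix $\tau\in\{1,\dots,N\}$, and consider the visits whose intervals contain $\tau$. They belong to different symbols, so there are at most $\kappa$ of them. List them as visits of $a_1,a_2,\dots$, with interval lengths $D_1\le D_2\le\cdots$.

Take the first $j$ of these visits. Let $l_i^-$ be the value of $l_i$ in the earliest of their phases, and put $T^-=\sum_il_i^-$. In the next two formulas, $f_i(a_h)$ and $F(a_h)$ are taken at the visit of $a_h$. All $j$ intervals contain $\tau$ and have length at most $D_j$. Therefore

$$F(a_h)-T^-\le 2D_j\qquad(1\le h\le j).$$

For each $i$, the positions $f_i(a_1),\dots,f_i(a_j)$ exceed $l_i^-$. They are pairwise different, because they hold different symbols of $w_i$. Hence

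$$2jD_j\ \ge\ \sum_{i=1}^n\sum_{h=1}^j\bigl(f_i(a_h)-l_i^-\bigr)\ \ge\ n\,\frac{j(j+1)}2 ,$$

and so $D_j\ge nj/4$. Finally, let each visit spread a unit weight evenly over its interval. Summing the weight at each $\tau$, we obtain

$$V\le N\sum_{j=1}^{\kappa}\frac4{nj}\le\frac{4N}n(1+\ln\kappa).\qquad\square$$

**Theorem 2.** A maximal common subsequence of any number of strings of total size $N$ can be found in $O(N\log\sigma)$ time and $O(N)$ space.

*Proof.* We implement MAXCS. By Lemma 7, both $Vn$ and $V\log\sigma$ are $O(N\log\sigma)$. The result $s$ satisfies $n|s|\le N$, so the values $r_i(d)$ take $O(N)$ space. The lists $W(d)$ are doubly linked.

*Sorting and testing.* All sorting takes $O(V\log\sigma)$ time. The while condition is tested $V+|s|$ times, each time at cost $O(n)$.

*Pushes.* For each $w_i$ we store the sorted list of occurrences of each symbol. At every $\kappa$-th position we also store how often each symbol has occurred so far. Since $|w_i|\ge\kappa$, this takes $O(|w_i|)$ time and space. The last occurrence of a symbol before a given position is then found by binary search among $O(\kappa)$ list entries. All pushes together take $O(n|s|\log\sigma)$ time.

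*Levels in a visit.* Let the phase start with stack height $t_0$ and make $q$ pushes in all. At the end of a visit of $a$, let $\xi_i$ be the number of levels $d$ with $t_0<d\le t$ and $r_i(d)\le f_i(a)$. Then

$$\mathrm{lev}(a)=t+1-\max_i\xi_i .$$

For $1\le\theta\le t-t_0$, the test $\xi_i\ge\theta$ is the comparison $r_i(t+1-\theta)\le f_i(a)$. For larger $\theta$ it is false. By Lemma 5, the level is found in $O(n+\log(q+1))$ time. We have

$$\log(q+1)\le\log\kappa+2q/\kappa, \tag{1}$$

and a phase has at most $\kappa$ visits. The total cost is thus $O(Vn+V\log\sigma+|s|)$.

*Pops.* We advance $l_i$ one position at a time to the value that $f_i(z_t)$ had before the pop. Suppose it reaches a position $k$ holding $a$. Let $k'$ be the next position of $a$, or $|w_i|+1$ if there is none. These values are precomputed in linear time. We set $f_i(a):=k'$ and correct $F(a)$. If some $d\le t$ has $r_i(d)\le k'$, we find the least such $d$. If it is below $\mathrm{lev}(a)$, we move $a$ to $W(d)$. This keeps all levels exact, since the values $f_i(a)$ only increase.

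Because $k\le r_i(t)$, at most $k'-k+1$ levels satisfy $r_i(d)\le k'$, and they are the topmost ones. A doubling search from the top finds the least of them in $O(1+\log(k'-k+1))$ time. By (1) this is $O(\log\sigma+(k'-k)/\kappa)$. For each symbol, the differences $k'-k$ in $w_i$ sum to at most $|w_i|$. Each position is reached at most once, so all pops cost $O(|w_i|\log\sigma)$ for $w_i$.

Adding these bounds proves the theorem. □

## 6. MINL Calculation for Extended Regular Pattern Languages

We now combine Sections 4 and 5. The deletion of symbols made in Section 5 is local to MAXCS.

```
procedure MINL(S);
begin
  if all strings of S are equal then return that string;
  find α and β as in Lemma 2, and replace S by S';
  s := MAXCS(S);
  π := ();  h := 0;  g := 0;
  while h < |s| do begin                        (* one stage *)
    while g < |s| and s<h+1:g+1> is feasible do g := g + 1;
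    u := the longest admissible prefix of s<h+1:g>;
    append u to π;  h := h + |u|
  end;
  return α π β
end
```

Let $v_j$ be the string $s\langle h+1:g\rangle$ when the inner loop of the $j$-th stage ends.

**Lemma 8.** The procedure computes the greedy sequence of $s$, and $\sum_j|v_j|\le2|s|$.

*Proof.* We show by induction that $s\langle h+1:g\rangle$ is empty or feasible at the start of each stage. Given this, $v_j$ is the longest feasible string, and the block $u_j$ chosen from it is the greedy choice.

If $v_j$ is admissible, then $u_j=v_j$ and nothing is left over. Otherwise $v_j$ is $a^kb$ or $ab^k$, and $u_j$ is $a^k$ or $a$, respectively. The remainder is then a power of $b$. It is feasible in the next stage, because cutting a block only enlarges the language. This completes the induction.

The remainder is also admissible, so $u_{j+1}$ is at least as long as it. Thus $|v_j|\le|u_j|+|u_{j+1}|$, where a missing last term counts as zero. Summing gives the bound. □

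For the next lemma we use two classical results. A search for a string $u$ can be run along a text in time linear in $|u|$ and in the number of text symbols read [8]. The suffix tree of a string of length $k$ over $\sigma$ symbols and an end marker can be built in $O(k\log\sigma)$ time and $O(k)$ space [11], with the children of each node kept in a balanced search tree. Descending by one symbol then takes $O(\log\sigma)$ time.

**Lemma 9.** All feasibility tests of the procedure can be carried out in $O(N\log\sigma)$ total time and $O(N)$ space.

*Proof.* We perform each test on every string of $S$. Fix one string $w$. Since $|s|\le|w|$, it suffices to show a total cost of $O((|w|+|s|+1)\log\sigma)$ for $w$.

Put $R(|s|+1)=|w|+1$, and let $R(j)$ be the last position of $s\langle j\rangle$ in $w$ before $R(j+1)$. One scan computes these values. Let $\lambda$ be the length of the shortest prefix of $w$ in $L(\pi)$, for the current $\pi$. When a block $u$ is appended, we update $\lambda$ by searching for the first occurrence of $u$ after it. These searches take $O(|w|+|s|)$ time in all.

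For a test of $v=s\langle h+1:g+1\rangle$, put

$$r=R(g+2)-1,\qquad e=r-|v|+1 .$$

The string $w$ passes the test iff $v$ has an occurrence starting at a position in $(\lambda,e]$. Such an occurrence ends no later than $r$.

The numbers $\lambda$ and $r$ never decrease during the procedure. Neither does $e=(R(g+2)-g)+h-1$, because $R$ is strictly increasing. Moreover, since $s\langle h+1\rangle$ is feasible,

$$\lambda<R(h+1)\le e .$$

*The index.* An index built at a test with values $\lambda_0,e_0,r_0$ and string $v_0$ is the suffix tree of

$$w\langle\lambda_0+1:\min(|w|,\,2r_0-\lambda_0)\rangle$$

followed by an end marker. The leaves are labelled by starting positions in $w$. At each node we store the greatest label at most $e_0$ and the least label greater than $e_0$ in its subtree, when they exist. Building the index takes $O((r_0-\lambda_0)\log\sigma)$ time.

We build an index at the first test. We keep it as long as the tests satisfy

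$$\lambda<e_0\qquad\text{and}\qquad r\le2r_0-\lambda_0 . \tag{2}$$

At the first test that violates (2), we discard it and build a new one.

Under (2) we have $\lambda_0\le\lambda<e_0\le e$. Every occurrence of $v$ starting in $(\lambda,e]$ lies within the indexed substring. If $v$ cannot be spelled in the tree, the test fails. Otherwise take the node at or immediately below the end of its path. The test succeeds for $w$ iff the first label stored there exceeds $\lambda$ or the second is at most $e$.

*Cost of the descents.* Within a stage, each tested string extends the preceding one by a symbol, so we continue from the place already reached. The $j$-th stage thus costs $O((|v_j|+1)\log\sigma)$, and Lemma 8 bounds the sum by $O(|s|\log\sigma)$. After building an index we descend again from the root. Since $|v_0|\le r_0-\lambda_0$, this is covered by the cost of building.

*Cost of building.* It remains to bound the sum of $r_0-\lambda_0$ over all indexes. The last index contributes at most $|w|$. Every other index is replaced for one of two reasons.

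If it is replaced because $r>2r_0-\lambda_0$, then $r_0-\lambda_0<r-r_0$. Since $r$ never decreases, these terms sum to at most $|w|$.

If it is replaced because $\lambda\ge e_0$, then

$$r_0-\lambda_0=(e_0-\lambda_0)+|v_0|-1\le(\lambda-\lambda_0)+|v_0|-1 .$$

The differences $\lambda-\lambda_0$ sum to at most $|w|$. In this case $\lambda$ has changed since the index was built, so the index was the last one built in its stage. Each stage $j$ therefore contributes at most one term $|v_0|-1$, and that term is at most $|v_j|$. By Lemma 8 these terms sum to at most $2|s|$.

The whole sum is at most $3|w|+2|s|$. Only one index for each string is stored at a time, so the space is $O(N)$. □

**Theorem 3.** For every alphabet with at least two symbols, an answer of MINL$(S)$ can be found deterministically in $O(N\log\sigma)$ time and $O(N)$ space.

*Proof.* If all strings are equal, the returned singleton language is minimal. Otherwise correctness follows from Lemmas 2, 4, 6 and 8. Finding $\alpha$ and $\beta$ takes $O(N)$ time, and the block $u_j$ is obtained from $v_j$ in $O(|v_j|)$ time. Theorem 2 and Lemma 9 bound the rest. □

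The algorithm inspects the original symbols only by comparing them. In the *comparison model*, this is the only access allowed. One may compare an input symbol with another input symbol or with a fixed symbol, with outcome $<$, $=$ or $>$. Constants in the output may be specified by their positions in the input. A standard convexity argument shows that Theorem 3 is optimal in this model.

**Theorem 4.** Let $\mathrm{card}(\Sigma)=\sigma\ge2$ and $N\ge2\sigma$. In the comparison model, every deterministic MINL algorithm makes $\Omega(N\log\sigma)$ comparisons on some list of two strings of total size $N$. The first string can be chosen independently of the algorithm.

*Proof.* Let $\Sigma=\{1,\dots,\sigma\}$, $k=\lfloor\sigma/2\rfloor$ and $M=N-k-2\ge N/4$. Let the first string consist of the symbols $2,4,\dots,2k$. Regard the second as a vector $y\in\Sigma^M$, and regard the algorithm as a ternary decision tree on $y$.

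If all entries of $y$ are odd, the two strings have no common symbol. The answer then has no constants, and its language is $\Sigma^*$. This answer is wrong whenever $y$ contains an even symbol $a$, since $L(x_1ax_2)$ is smaller and contains both strings. Thus a leaf reached by a vector of odd entries is not reached by any vector with an even entry.

If $k=1$, take $y=1^M$. Every entry must take part in a comparison, since otherwise it could be changed to $2$ without changing the leaf. This needs at least $M/2$ comparisons, and $\sigma\le3$.

Let $k\ge2$. We claim that the $k^M$ vectors in $\{1,3,\dots,2k-1\}^M$ reach different leaves. Otherwise, choose two different ones, $y$ and $y'$, that reach the same leaf and are as close as possible in Euclidean distance. Their midpoint has integer entries between $1$ and $2k-1$. It satisfies every comparison outcome shared by $y$ and $y'$, so it reaches the same leaf. It therefore has no even entry. Then it forms a closer pair with $y$, a contradiction.

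Hence the depth is at least $M\log_3k=\Omega(N\log\sigma)$. □

**Theorem 5.** Over every alphabet with at least two symbols, the class of extended regular pattern languages is inferrable from positive data, consistently and conservatively, with update time $O(N\log\sigma)$. Here $N$ and $\sigma$ refer to the inputs read so far. In particular, the update time is linear for every fixed alphabet.

In the comparison model, for $\mathrm{card}(\Sigma)=\sigma$ and $N\ge2\sigma$, every deterministic machine that infers the class consistently and conservatively, with regular patterns as guesses, has worst-case update time $\Omega(N\log\sigma)$.

*Proof.* Use the machine $Q$ of Theorem 1 with the algorithm of Theorem 3. Its guess $p$ has length $O(N)$. Whether a new input $w$ belongs to $L(p)$ is decided in $O(|p|+|w|)$ time, by checking the constant prefix and suffix and searching for the blocks from left to right. This gives the upper bound.

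For the lower bound, present the two strings of Theorem 4 in order. By Lemma 1, the second guess is an answer of MINL for them. The work done on the first string does not depend on the second. So the decision tree argument applies to the second update alone. □

## 7. Concluding Remarks

We have shown that MINL calculation for extended regular pattern languages takes $O(N\log\sigma)$ time over every alphabet with at least two symbols. This is also the update time of a consistent and conservative inference machine, and it is optimal in the comparison model.

Our answer is minimal with respect to containment, which is what the inference requires. It need not have the greatest possible number of constants. Finding such an answer would give the length of a longest common subsequence, and that problem is NP-hard [10]. Unlike the procedure of [14], ours also does not give priority to long common substrings.

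The bounds concern a single update, and we have not bounded the number of changes of guess. The lower bound does not apply to algorithms that use arithmetic on the symbols. We leave open whether such algorithms can solve MINL in $O(N)$ time for large integer alphabets.
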